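# Efficient Simulacral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulacrum of observed play consists of payoff parameters and an equilibrium of the resulting game that reproduces the play in expectation. Goktas et al. (2024) posed the problem of learning one, and gave an algorithm that reaches a stationary point of a non-convex loss. We solve the problem globally, in polynomial time, for general-sum Markov games with linearly parameterized rewards and exponentially many states, assuming dominated dynamics and unilateral coverage. The observed policy may be too complex to learn. Our algorithm nevertheless turns any forecaster of play into an approximate stationary correlated equilibrium of a learned game, which matches the requested statistics and forecasts at least as well. For deterministic observed policies, we also obtain Nash simulacra. Conversely, the problem becomes NP-hard if either assumption is dropped, if a Nash simulacrum of mixed play is required, or if actions are seen through any non-constant channel that loses information about their distribution.

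## 1 Introduction

A **parametric game** specifies what the players can do, and specifies their payoffs up to unknown parameters. **Inverse game theory** seeks parameters under which a given strategy profile is an equilibrium. When payoffs are linear in the parameters, this is a convex problem.

Strategies, however, are rarely given. An analyst usually has **histories of play** generated by an unobserved policy profile, which we call the **expert**. If states describe market conditions in any detail, no state appears twice in the data. To explain such data and to generate predictions, one needs parameters together with an equilibrium that reproduces the histories. Goktas et al. (2024) call this pair a **simulacrum**. They call the learning problem **first-order** when histories are recorded faithfully, and **second-order** otherwise.

There are three obstacles to learning a simulacrum. The equilibrium constraints are not jointly convex in parameters and policies. Even with known parameters, computing a stationary coarse correlated equilibrium is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Finally, one cannot first estimate the expert and then invert it, because the expert may select among equilibria by an arbitrary function of the state. Goktas et al. prove convergence to a stationary point, and cite the hardness of equilibrium computation to explain why their objective is not better behaved.

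**Contributions.** First, we give a polynomial-time algorithm that learns a correlated simulacrum globally (Theorem 1). It never computes an equilibrium of a given game. Instead, it repeatedly solves the inverse game of *its own current policy*. If no parameters rationalize that policy, the dual solution is a mixture of deviations that is profitable under all parameters. The same mixture is unprofitable against the expert under the true parameters, so it distinguishes the policy from the data. We turn it into an update that improves the policy's likelihood, and only polynomially many such updates are possible.

Second, when the expert is deterministic, as policies are in Goktas et al., we learn a deterministic Nash simulacrum in polynomial time (Theorem 2).

Third, we show that four natural extensions are NP-hard (Theorem 3). In particular, we determine which channels for observing actions admit efficient second-order learning (Corollary 1).

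| Expert | Simulacrum | Decodable observations | Lossy observations |
|---|---|---|---|
| Correlated or Nash | Correlated | Polynomial | NP-hard |
| Deterministic Nash | Nash | Polynomial | NP-hard |
| Mixed Nash | Nash | NP-hard, even if faithful | NP-hard |

*Table 1a: The complexity of simulacral learning under Assumptions 1–2.*

| Reference | Game type | Main restriction | Output |
|---|---|---|---|
| Waugh et al. (2013) | Static | Explicit list of deviations | Low-regret prediction |
| Feik et al. (2026) | Static, contextual | Strategies observed; strong monotonicity for prediction | Parameters |
| Viano et al. (2026) | Linear Markov | Expert realizable in a policy class | Equilibrium policy |
| Goktas et al. (2024) | Markov | Smooth policy class; gradient dominance | Stationary point |
| This work | Markov | Assumptions 1–2; no policy class | Global simulacrum |

*Table 1b: The closest prior work. See also Section 6.2.*

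## 2 Preliminaries

**Markov Games.** There are $n$ players with finite action sets $A_i$. Let $A=\prod_iA_i$ and $m=|A|$. The state space is $S\subseteq\{0,1\}^\ell$, the initial distribution is $\mu$, and the transition kernel is $p$. We write $p(\cdot\mid\varnothing)=\mu$. Player $i$'s reward is
$$r_i(s,a;\theta)=\langle\theta,\psi_i(s,a)\rangle,\qquad \psi_i(s,a)\in[-1,1]^d,$$
where $\theta$ lies in a given non-empty compact convex set $\Theta\subseteq[-1,1]^d$. The set $\Theta$ can encode normalizations that exclude the constant game. Fixing one coordinate at 1 gives affine rewards.

A **policy** is a map $\pi:S\to\Delta(A)$. After each period, play stops with probability $1-\gamma$, where $\gamma\in[0,1)$. The last state of a history is then distributed according to the normalized discounted **occupancy** $\omega^\pi$. The **payoff** $u_i(\pi;\theta)$ is the expected reward in the last period, which is $1-\gamma$ times the expected cumulative reward.

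**Deviations.** A **deviation** of player $i$ is a map $\phi:S\times A\to A$ that changes only coordinate $i$, as a function of $(s,a_i)$. The policy $\phi\pi$ draws $a\sim\pi(\cdot\mid s)$ and plays $\phi(s,a)$. For a profile of deviations $\boldsymbol\phi=(\phi_1,\dots,\phi_n)$, define the **cumulative regret** and the **exploitability** by
$$R(\pi,\boldsymbol\phi;\theta)=\sum_i\big[u_i(\phi_i\pi;\theta)-u_i(\pi;\theta)\big],\qquad \mathrm{ex}(\pi;\theta)=\max_{\boldsymbol\phi}R(\pi,\boldsymbol\phi;\theta).$$
History-dependent deviations gain no more, since a deviator faces a Markov decision process. If $\mathrm{ex}(\pi;\theta)\le\varepsilon$, then $\pi$ is an $\varepsilon$-**correlated equilibrium**. If every $\pi(\cdot\mid s)$ is also a product distribution, then $\pi$ is an $\varepsilon$-**Nash equilibrium**.

A **public deviation** may depend on all of $(s,a)$. Everything in Section 3 holds verbatim with public deviations.

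**Inverse Simulations.** The expert is an unknown policy $\pi^\dagger$ with occupancy $\omega^\dagger$. In each period, a known **channel** $K$ emits a signal $o\sim K(\cdot\mid a)$ from a finite set $O$. The learner receives independent **observed histories** $(s_0,o_0,s_1,o_1,\dots)$.

The channel is **decodable** if distinct distributions on $A$ induce distinct distributions on $O$. Equivalently, there is a map $y:O\to\mathbb R^A$ with $\sum_oK(o\mid a)y(o)=e_a$ for all $a$. Let $\Lambda=\max_o\|y(o)\|_1$. Faithful observation is the case $o=a$, with $\Lambda=1$. The channel is **lossy** if it is not decodable and $K(\cdot\mid a)$ is not constant in $a$.

The learner is given arbitrary **statistics** $\rho_1,\dots,\rho_k$, each mapping entire observed histories to $[-1,1]$. A pair $(\theta,\pi)$ with $\theta\in\Theta$ is a **correlated $\varepsilon$-simulacrum** if
$$\mathrm{ex}(\pi;\theta)\le\varepsilon\qquad\text{and}\qquad|\mathbb E_\pi\rho_j-\mathbb E_{\pi^\dagger}\rho_j|\le\varepsilon\quad\text{for all }j.$$
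It is a **Nash $\varepsilon$-simulacrum** if $\pi$ is also a product policy. Goktas et al. measure fit by the expected squared distance between independent observations. That quantity is at least the variance of the data, even at the truth, so we compare expectations instead.

**Computation.** The learner can sample from $\mu$ and $p$, evaluate $\psi_i$ and $\rho_j$, and project onto $\Theta$. We count oracle calls and arithmetic operations. A policy is represented by a program that computes $\pi(\cdot\mid s)$ from $s$.

## 3 Correlated Simulacral Learning

In this section and the next, the channel is decodable. We make one assumption on the dynamics and one on the data.

**Assumption 1 (Dominated Dynamics).** There is a full-support distribution $\lambda$ on $S$ such that $p(s\mid z)\le C\lambda(s)$ for all $s\in S$ and $z\in(S\times A)\cup\{\varnothing\}$. The learner can sample from $\lambda$ and evaluate the ratios $p(s\mid z)/\lambda(s)$.

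**Assumption 2 (Unilateral Coverage).** Every deviation $\phi$ satisfies $\omega^{\phi\pi^\dagger}\le D\,\omega^\dagger$ pointwise.

The bounds $C$ and $D$ are known. One-shot games with arbitrary contexts satisfy both assumptions with $C=D=1$. For a dynamic example, let the state consist of a controlled component in a finite set $X$, initially uniform, and a fresh public shock of any dimension. Then $C=|X|$ and $D=|X|/(1-\gamma)$ suffice for every expert.

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\zeta$. "Polynomial" means polynomial in
$$n,\ m,\ d,\ k,\ \ell,\ |O|,\ \Lambda,\ C,\ D,\ (1-\gamma)^{-1},\ \varepsilon^{-1},\ \zeta^{-1}.$$
Set
$$\delta=\frac{\varepsilon}{4nd},\qquad\beta=\frac{(1-\gamma)\delta}{12D},\qquad\alpha=\frac{(1-\gamma)^2\delta^2}{48C^2D^2m}.$$

Our first step solves the min-max problem of Goktas et al. for a known policy, and keeps the solutions of both sides.

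**Lemma 1 (Inverse Step).** Given a policy $\pi$, one can compute $\bar\theta\in\Theta$ and deviation profiles $\boldsymbol\phi^1,\dots,\boldsymbol\phi^J$, where $J=\lceil24nd/\varepsilon\rceil^2$, such that with probability at least $1-\zeta$,
$$\mathrm{ex}(\pi;\bar\theta)\le\frac1J\sum_{j=1}^JR(\pi,\boldsymbol\phi^j;\theta)+\frac\varepsilon2\qquad\text{for all }\theta\in\Theta.\tag{1}$$
This takes polynomial time and polynomially many evaluations of $\pi$. Each $\phi_i^j(s,\cdot)$ is computable in polynomial time from $s$ and $\pi(\cdot\mid s)$, without evaluating $\pi$ at other states.

We would like to replace $\pi$ by $\pi^\dagger$ on the right side of (1). To this end, define an **audit** to be a pair $(\phi,\rho)$ of one of two kinds.

- In an **observation audit**, $\phi$ is the identity and $\rho$ is one of the statistics.
- In an **incentive audit**, $\phi$ is a deviation and $\rho$ is a $[-1,1]$-valued function of the last state and the last played profile.

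The **gap** of the audit is $\mathbb E_{\phi\pi^\dagger}\rho-\mathbb E_{\phi\pi}\rho$.

The data contain no histories of $\phi\pi^\dagger$, and the gap is nonlinear in both policies. We therefore reduce audits to **tests** $g:S\times A\to[-1,1]$. The **advantage** of a test is
$$\mathrm{adv}(g)=\sum_s\omega^\dagger(s)\sum_a\big(\pi^\dagger(a\mid s)-\pi(a\mid s)\big)g(s,a).$$
If $(s,o)$ is the last pair of an observed history, then
$$\sum_a\big(y_a(o)-\pi(a\mid s)\big)g(s,a)\tag{2}$$
is an unbiased estimate of $\mathrm{adv}(g)$, bounded in absolute value by $\Lambda+1$.

**Lemma 2 (Occupancy Estimate).** From polynomially many observed histories, one can construct $\nu:S\to\mathbb R$, with $\nu/\lambda$ computable in polynomial time, such that with probability at least $1-\zeta$,
$$\omega^\dagger+\beta\lambda\le\nu\le\omega^\dagger+3\beta\lambda.\tag{3}$$

We build tests by joining a past taken from the data to a future taken from the model. A **splice** for the audit $(\phi,\rho)$ is drawn as follows.

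1. With probability $1-\gamma$, let $h=z=\varnothing$. Otherwise, let $h$ be a fresh observed history, and let $z$ consist of its last state and a uniformly random action profile.
2. Independently, simulate and store one history $\tau$ of $\phi\pi$, with first state $\tau_0\sim\lambda$.
3. Writing $b=\phi(s,a)$, and using commas for concatenation, define
$$F_{h,\tau}(s,a)=\sum_oK(o\mid b)\Big[(1-\gamma)\rho\big(h,(s,b,o)\big)+\gamma\frac{p(\tau_0\mid s,b)}{\lambda(\tau_0)}\rho\big(h,(s,b,o),\tau\big)\Big],$$
$$g(s,a)=\frac{\beta}{C^2}\,\frac{p(s\mid z)}{\nu(s)}\,F_{h,\tau}(s,a).$$

Neither kind of audit reads the unobserved actions behind $h$, so $g$ is well defined.

**Lemma 3 (Splicing).** Suppose that (3) holds. Then every splice takes values in $[-1,1]$. If the gap of the audit exceeds $\delta$ in absolute value, then $|\mathrm{adv}(g)|\ge\alpha$ with probability at least $\alpha/2$.

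> **Algorithm 1: Boosted Simulacral Learning**
>
> **Inputs:** the game form, the statistics, observed histories, and an initial policy $\pi_0$.
>
> Construct $\nu$ by Lemma 2. For $t=0,1,\dots$:
>
> 1. Apply Lemma 1 to $\pi_t$, obtaining $\bar\theta$ and $\boldsymbol\phi^1,\dots,\boldsymbol\phi^J$.
> 2. Form the $k$ observation audits. Form the incentive audits $(\mathrm{id},\psi_{i,c})$ and $(\phi_i^j,\psi_{i,c})$ for all players $i$, coordinates $c$, and $j\le J$.
> 3. Draw $\tilde O(1/\alpha)$ splices per audit. Estimate their advantages to within $\alpha/4$, using (2) on fresh histories.
> 4. If every estimate is below $3\alpha/4$ in absolute value, **return** $(\bar\theta,\pi_t)$.
> 5. Otherwise, choose a splice or negated splice $g$ with estimate at least $3\alpha/4$, and set $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\big(1+\frac\alpha4g(s,a)\big)$.

We measure the quality of a forecast by its excess log loss on the expert's play,
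$$L(\pi)=\sum_s\omega^\dagger(s)\,\mathrm{KL}\big(\pi^\dagger(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).$$

**Theorem 1 (Correlated Simulacrum Complexity).** Suppose that Assumptions 1–2 hold and that $L(\pi_0)\le\kappa$. With probability at least $1-\zeta$, Algorithm 1 returns a pair $(\theta,\pi)$ such that

1. $\mathrm{ex}(\pi;\theta)\le\min_{\theta'\in\Theta}\mathrm{ex}(\pi^\dagger;\theta')+\varepsilon$;
2. $|\mathbb E_\pi\rho_j-\mathbb E_{\pi^\dagger}\rho_j|\le\varepsilon$ for all $j$;
3. $L(\pi)\le L(\pi_0)$.

The running time, the number of histories, and the cost of evaluating $\pi$ are polynomial in the parameters above, in $\kappa$, and in the cost of evaluating $\pi_0$.

The uniform policy has $L(\pi_0)\le\ln m$. Hence, whenever the expert is a Nash or correlated equilibrium for some parameter in $\Theta$, a correlated $\varepsilon$-simulacrum can be learned in polynomial time.

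**Remark 1.** The initial policy can be any black-box forecaster with bounded log loss. Part 3 says that, in a correctly specified model, requiring the forecast to be an approximate equilibrium costs nothing in log loss. There is no conflict with PPAD-hardness, because the learner has samples from an equilibrium.

**Remark 2.** The output is an equilibrium of the learned game, and we do not claim that $\theta$ is the true parameter. The bounds are polynomial in the number $m$ of joint actions, and we do not treat continuous actions. We have not optimized exponents: with the other parameters fixed, the algorithm uses $\tilde O(\varepsilon^{-8})$ observed histories.

## 4 Nash Simulacral Learning

Against a deterministic expert, public deviations are no stronger than ordinary ones. We can therefore run Algorithm 1 with public deviations, and obtain a policy that the players are willing to follow even when they see the whole recommended profile. We then fix one recommendation per state with a hash function. Frequent states need separate treatment, and there we read the expert's action from the data.

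**Theorem 2 (Nash Simulacrum Complexity).** Suppose that Assumptions 1–2 hold and that $\pi^\dagger$ is deterministic. In polynomial time, and with probability at least $1-\zeta$, one can compute $\theta\in\Theta$ and a deterministic policy that satisfy Parts 1–2 of Theorem 1. The policy can be evaluated in polynomial time. In particular, if $\pi^\dagger$ is a Nash equilibrium for some parameter in $\Theta$, the output is a Nash $\varepsilon$-simulacrum.

## 5 Hardness of Simulacral Learning

In this section, the game form and the statistics are given by explicit polynomial-time programs, and $\Theta$ is an explicit polytope. The expert is an exact Nash equilibrium for some parameter in $\Theta$.

**Theorem 3.** Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, with probability $2/3$, even the parameter of an $\varepsilon$-simulacrum in any of the following settings.

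- **(a) Lossy observations.** The action sets and a rational lossy channel are fixed arbitrarily. The game is one-shot with $C=D=1$, and the expert is deterministic.
- **(b) Mixed Nash play.** The game is one-shot and $2\times2$ with $C=D=1$. Observations are faithful, and a Nash simulacrum is required.
- **(c) No coverage.** The game is two-player zero-sum with polynomially many states. Observations are faithful, the expert is deterministic, and Assumption 2 is dropped.
- **(d) No domination.** There are two players, observations are faithful, $D=2$, and Assumption 1 is dropped.

Parts (a), (c) and (d) hold even for correlated simulacra.

Combining Theorems 1, 2 and 3(a) gives a dichotomy.

**Corollary 1.** Fix the action sets and a non-constant rational channel, and assume $\mathrm{NP}\ne\mathrm{RP}$. Under Assumptions 1–2, correlated simulacra of equilibrium play are learnable in polynomial time if and only if the channel is decodable. The same holds for Nash simulacra of deterministic Nash experts.

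For example, flipping each player's binary action independently with probability $1/3$ leaves the problem tractable. Reporting only the sum of two players' binary actions makes it NP-hard.

## References

- V. Aguirregabiria and P. Mira. Sequential estimation of dynamic discrete games. *Econometrica*, 2007.
- A. Aswani, Z.-J. Shen, and A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.
- P. Bajari, C. L. Benkard, and J. Levin. Estimating dynamic models of imperfect competition. *Econometrica*, 2007.
- A. Barbara, R. Poiani, M. Bernasconi, and A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.
- A. Bergerault, V. Cevher, and N. Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
- D. Bertsimas, V. Gupta, and I. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.
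- Q. Cui and S. Du. When are offline two-player zero-sum Markov games solvable? *NeurIPS*, 2022.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.
- A. Feik, P. Pinson, and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.
- D. Goktas, A. Greenwald, S. Zhao, A. Koppel, and S. Ganesh. Efficient inverse multiagent learning. *ICLR*, 2024. arXiv:2502.14160.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
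- Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.
- T. Kaji, E. Manresa, and G. Pouliot. An adversarial approach to structural estimation. *Econometrica*, 2023.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- V. Kuleshov and O. Schrijvers. Inverse game theory: Learning utilities in succinct games. *WINE*, 2015.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
- J. Tang, G. Swamy, F. Fang, and Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. *NeurIPS*, 2024.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, and G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.
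- K. Waugh, B. Ziebart, and J. A. Bagnell. Computational rationalization: The inverse equilibrium problem. arXiv preprint, 2013.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## 6 Appendix

### 6.1 Omitted Proofs

**Proof of Lemma 1.**

*Best responses.* Fix $\theta$ and $i$, and let $r=r_i(\cdot,\cdot;\theta)$, so that $|r|\le d$. For $Q:S\times A\to\mathbb R$, define
$$(\mathsf MQ)(s)=\max_\phi\sum_a\pi(a\mid s)\,Q(s,\phi(s,a)),$$
$$(\mathsf BQ)(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)(\mathsf MQ)(s').$$
The maximum is over player $i$'s deviations. It splits over the values of $a_i$, or of $a$ for public deviations. A greedy deviation at $s$ is thus computable from $\pi(\cdot\mid s)$ and $Q(s,\cdot)$, with ties broken by a fixed rule.

The operator $\mathsf B$ is a monotone $\gamma$-contraction. If $Q^*$ is its fixed point, the best deviation payoff is $\sum_s\mu(s)(\mathsf MQ^*)(s)$. Suppose that $\|Q-Q^*\|_\infty\le e$, and let $V$ be the normalized value function of the deviation that is greedy for $Q$. Then
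$$\|\mathsf MQ^*-V\|_\infty\le2e+\gamma\|\mathsf MQ^*-V\|_\infty,$$
so this deviation loses at most $2e/(1-\gamma)$.

We approximate $Q^*$ on random grids, following Rust (1997). Let $Q_0=0$. Given $Q_t$, draw fresh states $s_1,\dots,s_N\sim\lambda$ and store the numbers $(\mathsf MQ_t)(s_j)$. Let $Q_{t+1}(s,a)$ be
$$(1-\gamma)r(s,a)+\frac\gamma N\sum_j\frac{p(s_j\mid s,a)}{\lambda(s_j)}(\mathsf MQ_t)(s_j),$$
clipped to $[-d,d]$. Evaluating this function requires no call to $\pi$.

The summands are bounded by $Cd$. Apply Hoeffding's inequality and a union bound over the at most $2^\ell m$ pairs $(s,a)$. For $N=O(C^2d^2\xi^{-2}(\ell+\log(m/\zeta')))$, we get $\|Q_{t+1}-\mathsf BQ_t\|_\infty\le\xi$ with probability $1-\zeta'$. When this holds at every step,
$$\|Q_t-Q^*\|_\infty\le\gamma^td+\xi/(1-\gamma).$$
We therefore obtain an $\varepsilon/(6n)$-optimal deviation, of the required form, in polynomial time.

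*Parameters.* Start from any $\theta^1\in\Theta$. At $\theta^j$, compute such a deviation for each player, and call the profile $\boldsymbol\phi^j$. Then $R(\pi,\boldsymbol\phi^j;\theta)=\langle\theta,v^j\rangle$ for a vector $v^j\in[-2n,2n]^d$ of feature expectations. By simulation, compute $\hat v^j$ in the same cube with $\|\hat v^j-v^j\|_1\le\varepsilon/12$. Let $\theta^{j+1}$ be the projection of $\theta^j-\hat v^j/(n\sqrt J)$ onto $\Theta$.

The diameter of $\Theta$ is at most $2\sqrt d$, and $\|\hat v^j\|_2\le2n\sqrt d$. The regret bound for online gradient descent (Zinkevich, 2003) gives
$$\frac1J\sum_j\langle\theta^j-\theta,\hat v^j\rangle\le\frac{4nd}{\sqrt J}\le\frac\varepsilon6\qquad\text{for all }\theta\in\Theta.$$
Let $\bar\theta$ be the average iterate. Since exploitability is convex in $\theta$,
$$\mathrm{ex}(\pi;\bar\theta)\le\frac1J\sum_j\langle\theta^j,v^j\rangle+\frac\varepsilon6\le\frac1J\sum_j\langle\theta,v^j\rangle+\frac\varepsilon6+2\cdot\frac\varepsilon{12}+\frac\varepsilon6.$$
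A union bound over the polynomially many estimates completes the proof. ∎

**Proof of Lemma 2.** Let $(s_j,o_j)$, for $j\le N$, be the last pairs of independent observed histories. Set
$$\nu(s)=(1-\gamma)\mu(s)+\frac\gamma N\sum_j\sum_ay_a(o_j)\,p(s\mid s_j,a)+2\beta\lambda(s).$$
We have $s_j\sim\omega^\dagger$ and $\mathbb E[y(o_j)\mid s_j]=\pi^\dagger(\cdot\mid s_j)$. The flow equation
$$\omega^\dagger(s)=(1-\gamma)\mu(s)+\gamma\sum_{s',a}\omega^\dagger(s')\pi^\dagger(a\mid s')p(s\mid s',a)$$
then gives $\mathbb E\nu(s)=\omega^\dagger(s)+2\beta\lambda(s)$.

Each inner sum is at most $\Lambda C\lambda(s)$ in absolute value. By Hoeffding's inequality, $\nu(s)$ differs from its mean by more than $\beta\lambda(s)$ with probability at most $2\exp(-N\beta^2/(2\Lambda^2C^2))$. Take a union bound over the at most $2^\ell$ states. ∎

**Proof of Lemma 3.** Since $|F_{h,\tau}|\le C$ and $p(s\mid z)/\nu(s)\le C/\beta$, we have $|g|\le1$.

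*Step 1: Expanding the gap.* Let $F_h=\mathbb E_\tau F_{h,\tau}$. By importance weighting, $F_h(s,a)$ is the expected value of $\rho$ when the past is $h$, the state is $s$, the profile $\phi(s,a)$ is played, and $\phi\pi$ is followed afterwards. Put
$$G_h(s)=\sum_a\big(\pi^\dagger(a\mid s)-\pi(a\mid s)\big)F_h(s,a),\qquad\text{so that }|G_h(s)|\le2.$$

Let $P_t$ be the law of play that follows $\phi\pi^\dagger$ in the first $t$ periods and $\phi\pi$ afterwards. The laws $P_{t+1}$ and $P_t$ differ only in the period following the first $t$, which is reached with probability $\gamma^t$. Hence
$$\mathbb E_{P_{t+1}}\rho-\mathbb E_{P_t}\rho=\gamma^t\,\mathbb E\sum_sp(s\mid z)G_h(s).$$
Here $h$ is the observed part of $t$ periods of $\phi\pi^\dagger$, and $z$ is the state and played profile in the last of them. Both are empty if $t=0$.

Let $I$ be the law of $(h,z)$ when $t$ is drawn with probability $(1-\gamma)\gamma^t$. Equivalently, $(h,z)$ is empty with probability $1-\gamma$, and otherwise comes from a complete history of $\phi\pi^\dagger$. The laws $P_t$ converge in total variation to the law of $\phi\pi^\dagger$. Writing $\Gamma$ for the gap and telescoping, we obtain
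$$(1-\gamma)\Gamma=\mathbb E_I\sum_sp(s\mid z)G_h(s).\tag{4}$$
The definition of occupancy also gives $\mathbb E_I\,p(s\mid z)=\omega^{\phi\pi^\dagger}(s)$.

*Step 2: Reweighting the state.* Define
$$W(h,z)=\mathbb E_\tau\,\mathrm{adv}(g)=\frac\beta{C^2}\sum_s\frac{\omega^\dagger(s)}{\nu(s)}\,p(s\mid z)G_h(s).$$
By (3) and Assumption 2, inserting the factor $\omega^\dagger/\nu$ changes the right side of (4) by at most
$$2\sum_s\omega^{\phi\pi^\dagger}(s)\,\frac{\nu(s)-\omega^\dagger(s)}{\nu(s)}\le2\sum_sD\omega^\dagger(s)\frac{3\beta\lambda(s)}{\nu(s)}\le6D\beta=\frac{(1-\gamma)\delta}2.$$
Thus $|\Gamma|>\delta$ implies $\mathbb E_I|W|\ge\beta(1-\gamma)\delta/(2C^2)$.

*Step 3: Replacing the past by data.* Let $I'$ be the law of $(h,z)$ in the definition of a splice.

For an observation audit, $h$ has the same law under $I$ and $I'$. The profile in $z$ is uniform under $I'$, so $I\le mI'$.

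For an incentive audit, $W$ depends only on $z$. For non-empty $z=(\bar s,\bar a)$,
$$I(z)\le\gamma\,\omega^{\phi\pi^\dagger}(\bar s)\le\gamma D\,\omega^\dagger(\bar s)=Dm\,I'(z),$$
and the two laws give the same mass to $\varnothing$.

In both cases,
$$\mathbb E|\mathrm{adv}(g)|\ge\mathbb E_{I'}|W|\ge\frac{\mathbb E_I|W|}{Dm}\ge\frac{\beta(1-\gamma)\delta}{2C^2Dm}=2\alpha.$$
Since $|\mathrm{adv}(g)|\le2$, we conclude that $2\alpha\le\alpha+2\Pr(|\mathrm{adv}(g)|\ge\alpha)$. ∎

**Proof of Theorem 1.** Let $T=\lfloor16\kappa/\alpha^2\rfloor$. Consider the event that (3) holds and that, in each of the first $T+1$ rounds:

- inequality (1) holds;
- if some audit has absolute gap above $\delta$, then some sampled splice has absolute advantage at least $\alpha$;
- all advantage estimates are accurate to within $\alpha/4$.

By Lemmas 1–3 and Hoeffding's inequality, polynomial sample sizes give this event probability at least $1-\zeta/2$. We work on this event.

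*Termination and Part 3.* An update uses a test with $\mathrm{adv}(g)\ge\alpha/2$. Let $\eta=\alpha/4$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,
$$\begin{aligned}L(\pi_t)-L(\pi_{t+1})&=\mathbb E_{s\sim\omega^\dagger}\Big[\mathbb E_{a\sim\pi^\dagger}\ln\big(1+\eta g(s,a)\big)-\ln\big(1+\eta\,\mathbb E_{a\sim\pi_t}g(s,a)\big)\Big]\\&\ge\eta\,\mathrm{adv}(g)-\eta^2\ \ge\ \alpha^2/16.\end{aligned}$$
As $L\ge0$, there are at most $T$ updates, and Part 3 holds.

*Parts 1 and 2.* At termination, every audit has absolute gap at most $\delta$. The observation audits give Part 2. The incentive audits give, for every $j$ and every $\theta'\in\Theta$,
$$R(\pi,\boldsymbol\phi^j;\theta')\le R(\pi^\dagger,\boldsymbol\phi^j;\theta')+2nd\delta\le\mathrm{ex}(\pi^\dagger;\theta')+\varepsilon/2.$$
The second inequality holds because each $\phi_i^j$, although computed from $\pi$, is a fixed map and hence a valid deviation from $\pi^\dagger$. Substituting into (1) gives Part 1.

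*Complexity.* Given $s$ and $\pi_t(\cdot\mid s)$, a splice from round $t$ can be evaluated at $s$ in polynomial time. Indeed, $h$, $z$ and $\tau$ are stored, and by Lemma 1 the deviation queries $\pi_t$ at no other state. We can therefore compute $\pi_0(\cdot\mid s),\dots,\pi_t(\cdot\mid s)$ in order, at a cost linear in $t$.

Each round draws polynomially many histories. Their lengths are geometric, so all have polynomial length with probability at least $1-\zeta/2$. Including the construction of $\nu$, the number of observed histories is
$$\tilde O\Big(\frac{\Lambda^2C^2\ell}{\beta^2}+(T+1)\Big(\frac{\Lambda^2}{\alpha^2}+\frac{k+Jnd}{\alpha}\Big)\Big).$$

With rational oracles, bit lengths can also be kept polynomial. Rounding within Lemma 1 is absorbed by its estimation errors, and a splice depends on $\pi_t(\cdot\mid s)$ only through the choice of a greedy deviation. ∎

**Proof of Theorem 2.** We achieve error $O(\varepsilon)$ with failure probability $O(\zeta)$, which suffices after rescaling. Let $e=(1-\gamma)\varepsilon/(2n)$ and $H=\lceil(1-\gamma)^{-1}\ln(4/\varepsilon)\rceil$. Let $q$ be the least even integer with $q\ge2H$ and $2^q\ge2n(2^\ell m+1)/\zeta$. Set
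$$\sigma=\min\Big\{\frac{e^2}{16qd^2C},\ \frac{\zeta\varepsilon^2}{64kH^2C}\Big\}.$$

*Step 1: Freezing frequent states.* Let $S_0$ be the set of states seen in $\lceil\sigma^{-1}\ln(1/(\sigma\zeta))\rceil$ draws from $\lambda$. With probability at least $1-\zeta$, every state outside $S_0$ has $\lambda(s)<\sigma$.

Let $\sigma'=\alpha/(16|S_0|)$. For each $s\in S_0$, average the vectors $\mathbf 1[s_j=s]\,y(o_j)$ over the last pairs of polynomially many observed histories. With probability at least $1-\zeta$, all these averages are within $\sigma'/3$ of their means $\omega^\dagger(s)e_{\pi^\dagger(s)}$ in every coordinate.

For $s\in S_0$, let $\pi_0$ play the profile with the largest estimate. This choice is correct whenever $\omega^\dagger(s)\ge\sigma'$, so the states where it is wrong have total expert mass at most $\alpha/16$. Outside $S_0$, let $\pi_0$ be uniform.

*Step 2: Boosting.* Run Algorithm 1 with public deviations. Since $\pi^\dagger$ is deterministic, this changes neither Assumption 2 nor the expert's exploitability. The updates preserve the point masses on $S_0$.

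For termination, restrict the sum defining $L$ to $S\setminus S_0$. Its initial value is at most $\ln m$. The states outside $S_0$ contribute at least $\alpha/2-2\alpha/16=3\alpha/8$ to the advantage of each update. The restricted loss thus falls by at least $\alpha^2/32$ per update.

The rest of the proof of Theorem 1 is unchanged. We obtain $(\theta,\pi)$ satisfying Part 2, and satisfying Part 1 for public exploitability, with $\pi$ deterministic on $S_0$.

*Step 3: Hashing.* Round each $\pi(\cdot\mid s)$ to a distribution with entries in $2^{-b}\mathbb Z$, preserving point masses. By coupling, this changes all payoffs, deviation payoffs and statistics by $O(md2^{-b}/(1-\gamma))$. We choose a polynomial $b\ge\ell$ that makes this at most $\varepsilon/n$.

Draw a uniformly random polynomial of degree less than $q$ over $\mathbb F_{2^b}$. Use its value at $s$ as the random bits for a draw $\tilde\pi(s)\sim\pi(\cdot\mid s)$. The policy $\tilde\pi$ is deterministic and efficiently computable, and its values are $q$-wise independent across states.

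*Step 4: Incentives.* Fix a player $i$. Let $Q^*$ be the fixed point from Lemma 1 for public deviations against $\pi$, and let $Q^\pi$ be the normalized action-value function of $\pi$. Let $U(s,a)$ be either $\max_{a_i'}Q^*(s,a_i',a_{-i})$ or $Q^\pi(s,a)$. For $z\in(S\times A)\cup\{\varnothing\}$, consider
$$X=\sum_sp(s\mid z)\Big[U(s,\tilde\pi(s))-\sum_a\pi(a\mid s)U(s,a)\Big].$$

The terms with $s\in S_0$ vanish. The others have mean zero and are bounded by $c_s=2d\,p(s\mid z)$, where $\sum_{s\notin S_0}c_s^2\le4d^2C\sigma$. The $q$-th moment of $X$ is the same as under full independence. Comparison with a Rademacher sum and Khintchine's inequality give
$$\mathbb EX^q\le(4qd^2C\sigma)^{q/2}\le(e/2)^q.$$
By Markov's inequality and a union bound, $|X|\le e$ for all $i$, $U$ and $z$, with probability at least $1-\zeta$.

On this event, $Q^*$ and $Q^\pi$ satisfy the best-response and evaluation Bellman equations for $\tilde\pi$, respectively, up to error $\gamma e$. They are thus within $\gamma e/(1-\gamma)$ of the corresponding fixed points. Using $z=\varnothing$, each player's payoff and best-response payoff change by at most $e/(1-\gamma)$. Exploitability therefore increases by at most $2ne/(1-\gamma)=\varepsilon$.

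*Step 5: Statistics.* Fix $j$, and let $\rho$ equal $\rho_j$ on histories of length at most $H$ and zero elsewhere. This changes every expectation by at most $\gamma^H\le\varepsilon/4$.

Draw two histories independently from the same random $\tilde\pi$, each cut at $H$ periods. Since $q\ge2H$, their joint law is the same as if the values of $\tilde\pi$ were fully independent. They can therefore be coupled with two independent histories of $\pi$ until some state outside $S_0$ occurs twice. That happens with probability at most $2H^2C\sigma$.

Apply the coupling to $(\rho(h)-\mathbb E_\pi\rho)(\rho(h')-\mathbb E_\pi\rho)$. This product lies in $[-4,4]$ and has mean zero under $\pi$, so
$$\mathbb E\big(\mathbb E_{\tilde\pi}\rho-\mathbb E_\pi\rho\big)^2\le16H^2C\sigma.$$
By Markov's inequality, with probability at least $1-\zeta$ all $k$ truncated statistics change by at most $\varepsilon/2$. The original statistics then change by at most $\varepsilon$. ∎

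**Proof of Theorem 3.** All four parts use one reduction from 3SAT. Given a formula on $v$ variables, let $\Theta$ consist of the vectors $(1,x_1,\dots,x_v)$ with $x\in[-1,1]^v$ such that, in each clause, the three signed coordinates sum to at least $-1$.

This polytope contains $x=0$ and every satisfying assignment in $\{\pm1\}^v$. Conversely, if a point of $\Theta$ has $|x_j|>1/3$ for all $j$, then its signs satisfy the formula. Otherwise, some clause would sum to less than $-1$.

A **gadget** is a fixed finite game with rewards affine in a scalar $x$, together with finitely many statistics, that has two properties.

- **(G1)** For each $x\in\{\pm1\}$ there is a lottery over Nash equilibria, and the two lotteries induce the same law of observed histories. We call the expected statistics under this law the target.
- **(G2)** If $|x|\le1/3$, no lottery over exact equilibria of the required type attains the target.

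Property (G2) is robust. The pairs consisting of $x\in[-1/3,1/3]$ and a lottery over gadget policies of the required type form a weakly compact set. Expected exploitability and expected statistics are continuous on it. Hence there is a constant $c_0>0$ such that each pair either has expected exploitability at least $c_0$ or misses some target statistic by at least $c_0$.

*The reduction.* The full game draws $j\in[v]$ and a label $c\in\{0,1\}^v$ uniformly, records both in the state, and plays the gadget with parameter $x_j$. Its statistics are those of the gadget, multiplied by the indicator of each $j$. Set $\varepsilon=c_0/(2v)$. We give the learner independent histories with uniform $(j,c)$ and the common law from (G1). We run it for its polynomial time bound, and accept if the signs of its output satisfy the formula.

Unsatisfiable formulas are never accepted. Suppose that $x^\dagger$ is a satisfying assignment. Define a random expert by drawing, independently for each $(j,c)$, an equilibrium from the lottery for $x_j^\dagger$. Every realization is a Nash equilibrium of the full game at $x^\dagger$.

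Unless a label repeats, $N$ histories from this random expert have the law that we simulate. The total variation error is therefore at most $N^22^{-v}=o(1)$. By Chebyshev's inequality, the expert's statistics are all within $2^{-v/4}$ of their means with probability $1-o(1)$.

Consider an $\varepsilon$-simulacrum of such an expert, and fix $j$. Its policy defines a lottery over gadget policies, indexed by $c$. Exploitability in the full game is the average of the non-negative gadget exploitabilities. This lottery thus has expected exploitability at most $v\varepsilon<c_0$. For large $v$, it misses the target by at most $v(\varepsilon+2^{-v/4})<c_0$. It follows that $|x_j|>1/3$.

We therefore accept with probability at least $2/3-o(1)$, which puts 3SAT in RP. It remains to construct the gadgets. In the one-shot gadgets we take $\gamma=0$ and $p=\mu=\lambda$, so that $C=D=1$.

*Gadget (a).* Since $K$ is not decodable, it has a non-zero kernel vector, whose entries sum to zero. Normalizing its positive and negative parts gives distributions $w^+$ and $w^-$ on $A$ with disjoint supports and the same signal law. Since $K$ is not constant, some profile $a^\circ$ has a different signal law.

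Let $\chi$ equal $\pm1$ on the support of $w^\pm$ and zero elsewhere. Define
$$r_i(a;x)=\begin{cases}1&\text{if }a_i=a_i^\circ,\\x\chi(a)&\text{otherwise.}\end{cases}$$
The statistics are the indicators of the signals.

At $x=\pm1$, every profile in the support of $w^\pm$ pays all players the maximum reward 1, and so is a pure Nash equilibrium. This proves (G1), with a deterministic expert. For $|x|\le1/3$, each $a_i^\circ$ is strictly dominant, so $a^\circ$ is the only correlated equilibrium. This proves (G2).

*Gadget (b).* Let $a_1,a_2\in\{0,1\}$ and
$$r_1=a_1\Big(a_2-\frac{5+x}8\Big),\qquad r_2=a_2\Big(a_1-\frac{3+x}8\Big).$$
The statistics are the indicators of the profiles $00,01,10,11$, in that order. There are three Nash equilibria: $00$, $11$, and a mixed equilibrium in which the players choose 1 with probabilities $(3+x)/8$ and $(5+x)/8$.

The mixed equilibrium has law $(3,3,1,1)/8$ at $x=-1$, and $(1,3,1,3)/8$ at $x=1$. Give it weight $4/5$. Put the remaining weight on $11$ if $x=-1$, and on $00$ if $x=1$. Both lotteries have law $(3,3,1,3)/10$, which proves (G1).

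The functional $\Pr(01)-3\Pr(10)$ vanishes at this target and at both pure equilibria. At the mixed equilibrium it equals $(x^2-1)/32$, which is negative for $|x|\le1/3$. A lottery attaining the target could therefore use only pure equilibria, contradicting $\Pr(01)>0$. This proves (G2).

In the last two gadgets, $\gamma=1/2$ and unspecified rewards are zero. "Ending" means entering an absorbing state. The action of a player who is not moving is ignored, and the expert sets it to a fixed default.

*Gadget (c).* Player 1 either stays out, ending the game, or enters. After entry, player 2 chooses $b\in\{\pm1\}$ and pays player 1 the amount $1-bx$, and the game ends. The statistic is the indicator of staying out.

At $x=\pm1$, staying out together with $b=x$ is a Nash equilibrium, and $b$ is never observed. This proves (G1). For $|x|\le1/3$, entry is strictly profitable, which proves (G2). The lotteries are degenerate, so we omit the label $c$, and the full game has $O(v)$ states.

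*Gadget (d).* Player 1 chooses $w\in\{0,\frac12,1\}$. With probability $1-w$, the game ends. Otherwise, player 2 chooses $b_1\in\{\pm1\}$ at one state, then $b_2\in\{\pm1\}$ at a second state that does not record $b_1$, and the game ends. Player 1 receives $(1+2x)b_1/4$ and $(1-2x)b_2/2$ in these two periods. Writing bars for means under the policy, player 1's payoff is
$$\frac{\bar w}{16}\big[(1+2x)\bar b_1+(1-2x)\bar b_2\big].$$
The statistics are $\mathbf 1[w=\frac12]$ and $b_1b_2$, the latter taken to be zero if the second state is not reached.

Let the expert choose $w=1/2$. Let $(\bar b_1,\bar b_2)=\pm(\frac13,1)$ if $x=1$, and $(\bar b_1,\bar b_2)=\pm(1,\frac13)$ if $x=-1$, where the lottery chooses the sign uniformly. The bracket vanishes and player 2 is indifferent, so these policies are Nash equilibria. Under both lotteries, $b_1$ and $b_2$ have mean zero and correlation $1/3$, which determines their joint law. This proves (G1). A deviation at most doubles the probability of each state in each period, so $D=2$.

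If $|x|\le1/3$, a lottery attaining the target must choose $w=1/2$ almost surely. Player 1's incentives then force the bracket to vanish in almost every equilibrium of the lottery. Both coefficients in the bracket are positive, so $\bar b_1\bar b_2\le0$. Under a stationary policy, $b_1$ and $b_2$ are independent. The second statistic therefore has non-positive mean, while its target is positive. This proves (G2). ∎

### 6.2 Related Work

**Inverse Game Theory.** The notion of a simulacrum and the min-max problem in Lemma 1 are due to Goktas et al. (2024). Their stationary-point guarantee allows continuous actions and more general rewards and observations than our global guarantee does. Waugh et al. (2013) predict play in static games by constraining its regrets to be no worse than the observed ones, an idea that our incentive audits share. Here deviations are arbitrary functions of exponentially many states, so they must be found adaptively.

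Kuleshov and Schrijvers (2015) invert a given equilibrium, and Barbara et al. (2026) estimate the feasible payoffs of a fixed game. Bertsimas et al. (2015) and Feik et al. (2026) learn contextual games from observed strategies, with prediction guarantees under strong monotonicity. NP-hardness is known for inverse games of unknown structure (Kuleshov and Schrijvers, 2015) and for noisy inverse optimization (Aswani et al., 2018). Theorem 3(a) holds for correctly specified models and for every lossy channel.

**Econometrics.** Estimators of dynamic games often avoid equilibrium computation by starting from estimated choice probabilities (Aguirregabiria and Mira, 2007; Bajari et al., 2007). In our setting these probabilities cannot in general be estimated from polynomially many histories. Kaji et al. (2023) fit structural models against a discriminator and study the statistical properties of the resulting estimator.

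**Multiagent Imitation Learning.** Tang et al. (2024) and Bergerault et al. (2026) show that matching observed play does not control exploitability. Viano et al. (2026) obtain equilibria of the true game when the expert is realizable in a policy class, using either coverage or interaction. Our output is an equilibrium of a learned game, and needs no realizability. Assumption 2 is a state-level form of the unilateral coverage condition of Cui and Du (2022).

**Boosting and Dynamic Programming.** Updating a model along a distinguisher, and bounding the number of updates by a potential, comes from the literature on regularity, multicalibration and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021). Our additions are that the inverse game supplies a distinguisher whenever the model is not rationalizable, and that splicing makes this distinguisher testable on equilibrium histories. Equation (4) is a form of the performance difference identity (Kakade and Langford, 2002). Assumption 1 is the bounded-density condition behind Rust's (1997) random grids. The hashing in Theorem 2 is a computational form of purification (Dvoretzky et al., 1951).
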